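# Learning from Experience with a Loss That Does Not Grow with the Number of Brands

Claude

*Autonomous unpublished manuscript*

## Abstract

When consumers learn about independent brands and face no utility shocks, Gittins' index is optimal. Empirical models add shocks, and Lin, Zhang, and Hauser (2015) propose that an index strategy then remains nearly optimal. We study the worst case of this hypothesis in their canonical problem, in which a risk-neutral, discounting consumer observes shocks that are independent across brands and purchase occasions.

Let $\sigma$ be the scale of the shocks, assumed finite, and let the shocks have continuous distributions. We construct a strategy from one-brand calculations that loses at most $20\sigma$ per occasion relative to the optimum. The bound holds for every number of brands $J$, every discount factor, and every learning process with bounded expected absolute quality. The strategy combines an index with a common aspiration level and a random consideration set. An index alone cannot match this guarantee. When shock scales may differ across brands, every index strategy loses at least order $\sigma\log\log J$ in some problem. For sufficiently patient consumers, Whittle's index can lose an arbitrary multiple of $\sigma$ with two brands.

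**Keywords:** *forward-looking experiential learning, index strategies, consideration sets, utility shocks, restless bandit problems, entropy regularization.*

## 1. Introduction and Motivation

A shopper who is new to a category has two reasons to leave a favorite brand. Another brand may be worth learning about, or it may be attractive today because of a promotion or a passing taste. Either motive alone is easy to manage. Gittins' index handles the first, and a comparison of current utilities handles the second. Together they produce a dynamic program whose state space grows exponentially with the number of brands.

Lin, Zhang, and Hauser (2015), hereafter LZH, argue that consumers can avoid this program by evaluating brands one at a time. They prove that Whittle's index is well defined, and they show that it performs well in synthetic examples and fits purchase data. Their argument rests on the utility lost to simplicity being small. They support that premise numerically and do not claim that it holds universally.

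We ask three questions. (1) Is the loss from Whittle's index bounded by a multiple of the shock scale? (2) Does any index have such a bound? (3) Does any strategy built from one-brand calculations have such a bound?

A bound of this kind is the natural extension of Gittins' theorem. It vanishes with the shocks, however large the stakes from learning are. It also requires the consumer to exploit the shocks, because ignoring logit shocks can cost $\sigma\log J$ per occasion.

The answers to the first two questions are no (Propositions 1 and 2). The answer to the third is yes, and this is our main result. It suffices to coordinate the brands through an aspiration level and a consideration set, following a plan that can be written down before the first purchase.

We describe the problem and related work, establish the limits of index strategies, and then present the new strategy and its guarantee. Proofs are in the appendices.

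## 2. The Canonical Learning Problem and the Scale of Utility Shocks

A risk-neutral consumer buys one of $J$ brands at each occasion $t=0,1,\dots$. Her beliefs about brand $j$ are summarized by a state $s_j$. When she buys $j$, this state moves according to a Markov kernel $P_j$, independently of the other brands. Otherwise it stays fixed. Her expected utility from buying $j$ is

$$r_j(s_j)+\epsilon_{jt}.$$

The shock $\epsilon_{jt}$ combines LZH's observable and unobservable shocks. The consumer sees all current shocks before choosing. Shocks are independent across brands and occasions and independent of quality. Brand $j$'s shock has a continuous distribution function $H_j$, and its mean is absorbed into $r_j$.

Write $s_{j,n}$ for the state after $n$ purchases of $j$. We assume that $\sup_n\mathbb E|r_j(s_{j,n})|<\infty$ from every starting state. Bayesian learning satisfies this whenever quality is integrable. The chains are otherwise arbitrary, on standard Borel spaces.

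Let $\delta\in(0,1)$ be the discount factor and $\rho=1-\delta$. The *value* of a strategy is $\rho$ times its expected discounted utility, so it is measured per occasion. Its *loss* is the optimal value minus its value.

For real $k\ge1$, let $\mu_j(k)$ be the mean of the distribution $H_j^k$. For integer $k$, this is the expected best of $k$ shocks. We define the **shock scale**

$$\sigma=\sup_{j,\;k\ge1}k\mu_j'(k)=\sup_{j,\;k\ge 1}\int-H_j(x)^k\log H_j(x)^k\,dx,\tag{1}$$

and assume that it is finite. For Gumbel shocks, $\sigma$ is the largest of the usual logit scale parameters. Price variation is also covered. If $Q_j$ is the quantile function of $H_j$, then $k\mu_j'(k)=\int_0^1Q_j(x^{1/k})(1+\log x)\,dx$. Hence adding an independent price shock with range $\ell$ raises $\sigma$ by at most $\ell/e$.

## 3. Related Literatures

### 3.1. Learning Dynamics and Cognitive Simplicity

Erdem and Keane (1996) established the forward-looking model of brand learning. LZH propose index strategies as a simpler description, and Tehrani and Ching (2017) propose a heuristic based on the value of perfect information. Our strategy adds two familiar behavioral devices: aspiration levels (Simon 1955) and consideration sets (Hauser and Wernerfelt 1990).

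### 3.2. Guarantees for Bandit Problems

Without shocks, Gittins' index is optimal (Gittins and Jones 1974). Following it and ignoring the shocks therefore loses at most $\mathbb E\max_j\epsilon_{jt}$. With a common Gumbel distribution this equals $\sigma\log J$, and identical known brands attain it.

With shocks, the problem is a restless bandit (Whittle 1988; see Niño-Mora 2023 for a review). Three kinds of guarantee are relevant.

- Weber and Weiss (1990) and Brown and Smith (2020) give asymptotic results in which the number of arms selected grows with the number available.
- Guha, Munagala, and Shi (2010) and Guha and Munagala (2013) secure constant fractions of optimal reward in related problems. The permitted loss grows with the rewards.
- Cohen and Treetanthiploet (2022) study entropy-regularized Bayesian bandits, which correspond to Gumbel shocks. Their bounds are informative when posterior uncertainty is small.

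We know of no earlier decomposition whose loss is bounded by the shock scale alone. On the negative side, exact index solutions are known to fail under switching costs (Banks and Sundaram 1994) and random availability (Dayanik, Powell, and Yamazaki 2008). Proposition 2 gives a quantitative failure under additive shocks.

### 3.3. Methods on Which We Build

Our sub-problem is Whittle's (1988), written in terms of choice probabilities as in Hotz and Miller (1993). Lemma 4 extends the interchange arguments for Gittins' theorem (Varaiya, Walrand, and Buyukkoc 1985; see also Weber 1992). Random starting times are a standard remedy for congestion (Leighton, Maggs, and Rao 1994).

## 4. Index Strategies in the Presence of Utility Shocks

An *index strategy* assigns each brand a number that depends only on $\delta$ and on that brand's primitives, current state, and current shock. The consumer buys the brand with the highest number, breaking ties uniformly at random. Whittle's index is the fixed reward per occasion at which she would be indifferent between buying the brand now and taking the reward.

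### 4.1. Whittle's Index Can Have an Unbounded Loss

**Proposition 1.** *For every $C>0$, there is a two-brand Bayesian problem, with Gumbel shocks of common scale $\sigma$ and a discount factor close enough to one, in which Whittle's index strategy loses more than $C\sigma$.*

Whittle's index compares a brand with a reward that lasts forever. The rival's index, however, moves with a shock that lasts one occasion. A sufficiently bad day for the familiar brand therefore triggers an experiment that would pay only if every future day were as bad. A patient consumer eventually meets such a day.

### 4.2. No Index Has a Bounded Loss

**Proposition 2.** *There is an absolute constant $C$ with the following property. For every index strategy, $\sigma>0$, and $J\ge3$, some Bayesian problem with at most $J$ brands causes a loss of at least*

$$\sigma\left(\tfrac1{10}\log\log J-C\right).$$

*The problem has Gumbel shocks with brand-specific scales at most $\sigma$, and its discount factor depends on $J$.*

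Both propositions use patient consumers and two-point priors with a large downside. They are compatible with LZH's numerical findings for normal beliefs and $\delta=0.9$. They show that a general guarantee needs some information about the market as a whole.

## 5. A Consideration Strategy

In this section and the appendices we measure utility in units of $\sigma$, so that $\sigma=1$.

### 5.1. The One-Brand Sub-Problem

Let $b_j(p)=\mu_j(1/p)$. Lemma 1 shows that a consumer who buys $j$ with probability $p$ can collect an average shock of $b_j(p)$ when she does so. By (1),

$$b_j(1)=0,\qquad 0\le b_j(p)-b_j(p')\le\log(p'/p)\quad\text{for }0<p\le p'\le1.\tag{2}$$

Suppose that brand $j$ is considered alone and each purchase costs $z$. Its *surplus* is

$$\phi_j(s,z)=\sup\;\rho\,\mathbb E\sum_{t\ge0}\delta^tp_t\,[\,r_j(s_t)+b_j(p_t)-z\,],\tag{3}$$

where the consumer chooses the purchase probability $p_t\in[0,1]$ at each occasion. Let $p_j(s,z)$ be the optimal probability. Let $n_j(s,z)=\rho\,\mathbb E\sum_t\delta^tp_t$ be the resulting *usage*.

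Given an aspiration level $u$, the brand's *weight* is

$$\lambda_j(s)=\max\{p_j(s,u),\,\phi_j(s,u)\}.$$

### 5.2. Rounds of Consideration

The strategy proceeds in rounds, organized by an internal clock that consumes no real time.

In a *solo run* at level $u$, brand $j$ is bought at clock rate $\lambda_j/\rho$ and is dropped at clock rate $1-p_j(s_j,u)$. Let $K_j(v)$ count its purchases by clock time $v$, and set

$$W(v)=\sum_j\left(1-\mathbb E\,\delta^{K_j(v)}\right),\qquad \delta^\infty=0.$$

A round has three parameters: an aspiration level $u$, an admission probability $\alpha$, and a time limit $\zeta$. Its *size* is $M=\alpha W(\zeta)$. It works as follows.

1. Each brand is independently admitted with probability $\alpha$. An admitted brand enters the consideration set at an independent uniform clock time in $[0,M]$.
2. A considered brand leaves at rate $1-p_j(s_j,u)$, and in any event after $\zeta$ units of clock time.
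3. Purchase events arrive at rate $S/\rho$, where $S$ is the total weight of the considered brands. At each real occasion, the consumer advances the clock to the next purchase event and buys the considered brand with the highest index

$$\log\lambda_j(s_j)-\log(-\log H_j(\epsilon_{jt})).\tag{4}$$

The next round begins when every admitted brand has entered and left. With a common Gumbel distribution, rule (4) is the logit rule with index $\log\phi_j(s_j,u)+\epsilon_{jt}$.

Rule (4) selects $j$ with probability $\lambda_j/S$. Thus the admitted brands perform independent solo runs, which the clock interleaves.

### 5.3. The Plan

The parameters are set in advance using one *planning distribution* for each brand. In the first round, this is the point mass at the brand's initial state. Suppose that brand $j$ starts a round from its planning distribution and is bought $\tau_j$ times. Its next planning distribution is the law of its final state, reweighted by $\delta^{\tau_j}/\mathbb E\delta^{\tau_j}$.

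All expectations used to plan a round, including those in $W$, start from these distributions. Define total surplus and total usage by

$$f(z)=\sum_j\mathbb E\,\phi_j(s_j,z),\qquad N(z)=\sum_j\mathbb E\,n_j(s_j,z).$$

Let $\bar u$ solve $f(\bar u)=2$, and put $\bar N=N(\bar u)$.

- **Short round ($\bar N<1$).** Choose $u$ to minimize $N(z)-\bar Nf(z)$ over $z\ge\bar u$. Set $\alpha=1$ and $\zeta=\infty$.
- **Long round ($\bar N\ge1$).** Choose $L\ge\bar u$ with $N(L)=1$, and set $u=L-1$. Choose $\zeta$ to maximize $e^{-v}W(v)$, and set $\alpha=1/(2W(\zeta))$.

We call the result the *consideration strategy*.

## 6. Near Optimality of the Consideration Strategy

**Theorem.** *In every problem satisfying the assumptions of §2, the consideration strategy is well defined and its loss is at most $20\sigma$.*

The proof compares each round with an arbitrary strategy. We move the purchases that belong to the round to the front of that strategy. Without shocks, this is the classical interchange argument. With shocks, it has a cost, because the remaining purchases are chosen from fewer brands. That cost is at most one shock unit per purchase moved.

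The round itself faces two risks. Too many brands may become promising at once, so that valuable purchases must wait. Random entry times control this risk. Alternatively, too few brands may remain under consideration, so that the consumer has little choice among shocks. The selection of $u$ and $\zeta$ controls this risk. The resulting loss is proportional to the discounted length of the round and its successor, and the discounted lengths of all rounds sum to one.

The functions $f$, $N$, and $W$ are sums of one-brand quantities, so the joint state space is never formed. The plan also needs few rounds.

**Corollary.** *Suppose also that $|r_j|\le\bar r$ for all $j$. For $0<\eta\le1/2$, the first*

$$O\big((1+\bar r/\sigma+\log J)\log(1/\eta)\big)$$

*rounds cover all but a fraction $\eta$ of the expected discounted horizon.*

We have not optimized the constant 20. At ordinary category sizes, the elementary bound $\sigma\log J$ for Gumbel shocks is numerically smaller. The theorem's contribution is to remove the dependence on $J$, which no index strategy can do.

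## 7. Summary, Conclusions, and Future Research

LZH's hypothesis has two parts: that the learning problem can be decomposed at little cost, and that an index provides the decomposition. In the worst case these parts separate. One-brand calculations suffice to come within a constant number of shock units of the optimum. An index alone does not. A common aspiration level and a random consideration set supply enough coordination, even though consideration is costless in the model.

Several questions remain. The best worst-case loss of an index strategy lies between the orders $\sigma\log\log J$ and $\sigma\log J$. The best constant in the theorem is unknown. We have counted rounds but have not analyzed the numerical cost of the one-brand calculations. Finally, whether consumers behave as if they follow such a strategy is an empirical question.

## Appendix A. Proofs of Propositions 1 and 2

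All shocks here are centered Gumbel variables, and one purchase reveals a brand's quality. If the first trial of an unknown brand has probability $\pi$ at each occasion, its date $T$ satisfies

$$\mathbb E\delta^T=\pi/(\rho+\delta\pi).\tag{5}$$

**Proof of Proposition 1.** Fix $c>0$. Brand 1 has known quality 0, so its index is $\epsilon_1$. Brand 2 has quality $0$ or $-2c/\rho$, with equal probabilities.

Consider untried brand 2 against the fixed reward $z=-2c-2$, and measure values net of $z$. Buying it with shock $x$ is worth

$$Q(x)=\rho(x-z)-c+\delta G,$$

where the expected value after the trial satisfies $G\ge -z/2=c+1$. The value before the shock is seen is $V=\mathbb E\max\{Q(\epsilon),\delta V\}\ge Q(0)\ge1$.

Define $x^*$ by $Q(x^*)=\delta V$. Then $\mathbb E(\epsilon-x^*)^+=V\ge1>\mathbb E\epsilon^+$, so $x^*<0$. Thus buying is strictly preferred at $z$ whenever $\epsilon_2>0$. By indexability (LZH, Proposition 1), the set of states in which the fixed reward is optimal expands as that reward rises. So brand 2's index is at least $z$ whenever $\epsilon_2>0$.

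The trial therefore occurs whenever $\epsilon_2>0$ and $\epsilon_1<z$. This event has a positive probability that does not depend on $\rho$. By (5), $\mathbb E\delta^T\to1$ as $\rho\to0$. The strategy's value is at most $\log2-c\,\mathbb E\delta^T$, whereas always buying brand 1 yields 0. Take $c>C+\log 2$. ∎

**Proof of Proposition 2.** We may assume that $J$ is large. Set

$$A=\lfloor\tfrac12\log J\rfloor,\qquad d=\tfrac15\log A,\qquad \rho=4^{-A}/2,\qquad B=4/\rho.$$

Then $A+B\le J$. We use three types of brand.

- Type 1 has known quality 0 and shock scale 1.
- Type 2 has known quality $d$.
- Type 3 has quality $5d$ or $-5d-2d/\rho$ with equal probabilities, so its mean is $-d/\rho$.

Types 2 and 3 have a shock scale so small that the expected largest absolute value of $B+1$ such shocks is at most 1.

Let $I_1,I_2,I_3$ be the random indices of the three types in their initial states. Append independent uniform tie-breakers, so that the indices have no atoms in the lexicographic order. We find a market with loss at least $d/2-2$.

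*Market 1 has one brand of type 1 and one of type 2.* If $\Pr(I_2>I_1)<1/2$, the strategy earns at most $d/2+2$, while $d$ is attainable. So assume that $\Pr(I_2>I_1)\ge1/2$.

*Market 2 has $B$ brands of type 2 and one of type 3.* Trying type 3 immediately and then keeping the better quality yields $-d+3\delta d\ge2d-1$. The index strategy earns at most $d+(2d-d)\mathbb E\delta^T+1$. If its trial probability is below $\rho/2$, this is at most $3d/2+1$ by (5). So assume that the trial probability is at least $\rho/2$.

Choose $y$ with $\Pr(I_1<y)=1/4$. The assumption from Market 1 implies $\Pr(I_2>y)\ge1/3$. The assumption from Market 2 then implies

$$\Pr(I_3>y)\ge\rho/2-(2/3)^B\ge1/B.$$

*Market 3 has $A$ brands of type 1 and $B$ of type 3.* A first trial occurs if all type 1 indices are below $y$ and some type 3 index is above it. This has probability at least $4^{-A}(1-e^{-1})\ge\rho$, so $\mathbb E\delta^T\ge1/2$.

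The best type 1 utility $X$ is a centered Gumbel variable plus $\log A=5d$. Buying only type 1 therefore yields $5d$. Any choice yields at most $\max\{X,5d\}$ plus the largest absolute type 3 shock, and this bound has mean at most $5d+2$. At date $T$, conditional expected utility is at least $d/\rho$ below the bound. The index strategy therefore earns at most $5d+2-d/2$.

Since $d/2=\frac1{10}\log\log J-O(1)$, the proposition follows. ∎

## Appendix B. Choice Probabilities and Single Brands

In the *probability problem*, the consumer chooses a probability vector $p$ at each occasion. Brand $j$ is drawn with probability $p_j$, pays $r_j(s_j)+b_j(p_j)$, and moves according to $P_j$. Strategies may use any auxiliary information that preserves these conditional laws. Let $w(s)$ be the optimal value.

**Lemma 1.** *Choosing the brand that maximizes $H_j(\epsilon_j)^{1/p_j}$, among those with $p_j>0$, selects $j$ with probability $p_j$ and conditional mean shock $b_j(p_j)$. The optimal value of the original problem is at most $w(s)+1$.*

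*Proof.* The variables $H_j(\epsilon_j)$ are independent and uniform. Given $H_j(\epsilon_j)=x$, brand $j$ wins with probability $x^{1/p_j-1}$. This proves the first claim.

Now suppose that an arbitrary rule chooses $j$ with conditional probability $p>0$, given the past. Put $F=H_j^{1/p}$ and choose $x$ with $F(x)=1/e$. Since $1-H_j\le-p\log F$,

$$\mathbb E[\epsilon_j;\,j\text{ chosen}]\le px+\mathbb E(\epsilon_j-x)^+\le p\Big(x+\int_x^\infty-\log F\Big).$$

Also $b_j(p)=x+\int_x^\infty(1-F)-\int_{-\infty}^xF$. Above $x$ we have $-\log F-(1-F)\le-F\log F$, and below $x$ we have $F\le-F\log F$. By (1), the displayed bound is at most $p(b_j(p)+1)$. Sum over brands and occasions, treating past shocks as auxiliary information. ∎

We omit the brand subscript when possible. Put $G(s)=\rho\,\mathbb E_s\sum_n\delta^n|r(s_n)|$. Then

$$0\le\phi(s,z)\le G(s)+|z|+1,\qquad |w(s)|\le\log J+\sum_jG_j(s_j).\tag{6}$$

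Our moment assumption makes $\sum_n\delta^nG(s_n)$ integrable. This remains true from each planning distribution, which is dominated by a multiple of $\sum_n\delta^n\operatorname{Law}(s_n)$. These bounds justify the limits and interchanges below.

**Lemma 2.**

*(a) The optimal probability $p(s,z)$ is unique and nonincreasing in $z$. If $p<1$, then $\phi\le p$.*

*(b) With $\theta=p/(p+\rho(1-p))$, usage satisfies $n=\theta(\rho+\delta Pn)$. It is continuous and nonincreasing in $z$, it tends to 1 as $z\to-\infty$, and $\phi(s,u)=\int_u^\infty n(s,z)\,dz$.*

*(c) Let $t_0$ be a stopping time after which the brand moves according to $P$ when bought. For any adapted purchase probabilities and any adapted nonincreasing weights $\omega_t\in[0,1]$,*

$$\rho\,\mathbb E\sum_{t\ge t_0}\delta^t\omega_tp_t[r(s_t)+b(p_t)-z]\le\mathbb E[\delta^{t_0}\omega_{t_0}\phi(s_{t_0},z)].$$

*Proof.* The Bellman equation for (3) is

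$$\phi=\max_{0\le p\le1}p[g+b(p)],\qquad g=r-z+(\delta/\rho)(P\phi-\phi).\tag{7}$$

(a) The function $\mu$ is strictly concave, because $-H(x)^k$ is strictly concave in $k$ when $0<H(x)<1$. Hence $pb(p)=p\mu(1/p)$ is strictly concave. The maximizer in (7) is therefore unique, and it is continuous and nondecreasing in $g$.

Suppose that $u<z$ and $p(s,z)>0$. Then $\phi(s,u)\ge\phi(s,z)>0$. The maximum in (7) is strictly increasing in $g$ wherever it is positive. So $g(s,u)\ge g(s,z)$, which gives $p(s,u)\ge p(s,z)$.

If $0<p<p'\le1$ and $p$ is optimal, (2) gives $\phi\ge p'[\phi/p-\log(p'/p)]$. Letting $p'\downarrow p$ yields $\phi\le p$. If $p=0$, then $\phi=0$.

(b) The expected discount factor for the wait until the next purchase is $\theta$. This gives the recursion and the series $n=\rho\sum_k\delta^k\mathbb E\prod_{l\le k}\theta(s_l)$. Since $\phi$ is 1-Lipschitz in $z$, the functions $g$, $p$, and $n$ are continuous in $z$.

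The function $\phi$ is convex in $z$, with subgradient $-n\in[-1,0]$. It is at least $-z-G(s)$. It tends to 0 as $z\to\infty$, because each summand in (3), before discounting, is at most $(r-z/2)^++e^{-z/2}$. The remaining claims follow.

(c) Equation (7) implies $\rho p_t[r+b(p_t)-z]\le\phi(s_t)-\delta\,\mathbb E_t\phi(s_{t+1})$. Multiply by $\delta^t\omega_t$ and sum, using $\phi\ge0$ and $\omega_{t+1}\le\omega_t$. ∎

By (a), $\lambda=p$ whenever $p<1$. For solo runs at level $u$, define

$$y(s)=r(s)+b(p(s,u))-u,\qquad D(v)=\sum_j\mathbb E\big[\delta^{K_j(v)}\lambda_j;\ j\text{ not dropped by }v\big].$$

**Lemma 3.** *A solo run from $s$ satisfies $\rho\,\mathbb E\sum_{k<K(\infty)}\delta^ky(s_k)=\phi(s,u)$. Moreover, $W(\infty)=N(u)$, $W$ has the continuous derivative $D$, and*

$$D(v)\ge\int_u^\infty\big(N(z)-W(v)\big)^+dz.\tag{8}$$

*Proof.* In a solo run, the next purchase precedes the drop with probability $\theta(s,u)$. Thus the solo run and the optimal rule for (3) both give weight $\delta^k\prod_{l\le k}\theta(s_l,u)$ to the purchase made in state $s_k$. This proves the first two claims.

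A purchase lowers $\delta^{K}$ by $\rho\delta^K$ and occurs at rate $\lambda/\rho$, so $W(v)=\int_0^vD$. The random variables defining $D$ are almost surely continuous at each fixed $v$ and are dominated by $\sum_k\delta^k\lambda(s_k)$. Hence $D$ is continuous. A run that makes infinitely many purchases in finite clock time contributes zero thereafter.

For $z\ge u$, Lemma 2 gives $n(s,z)\le\theta(s,u)[\rho+\delta Pn(s,z)]$. This says that the bounded process

$$1-\delta^{K(v)}+\delta^{K(v)}n(s_{K(v)},z)\,\mathbf 1\{\text{not dropped by }v\}$$

has nonnegative drift. Consequently,

$$\sum_j\mathbb E\big[\delta^{K_j(v)}n_j(s_{j,K_j(v)},z);\ j\text{ not dropped by }v\big]\ge(N(z)-W(v))^+.$$

Integrate over $z\ge u$ and use $\phi\le\lambda$. ∎

## Appendix C. Analysis of One Round

Start a round from the product of its planning distributions, and suppose that $0<M<1$. Primes now denote quantities for the next round. Write

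$$\tau=\sum_j\tau_j,\qquad Y=\mathbb E\delta^\tau,\qquad \bar w=\mathbb E\,w(s),\qquad \Lambda(z)=\sum_j\mathbb E\big[\delta^{\tau_j}\phi_j(s_{j,\tau_j},z)\big].$$

Each $\tau_j$ is a randomized stopping time for brand $j$'s own sequence of states, and the stopped sequences are independent across brands. Since $\sum_j(1-\mathbb E\delta^{\tau_j})=M$, we have $1-M\le Y\le e^{-M}$.

**Lemma 4 (interchange).** *For every $z$,*

$$\bar w\le Y\bar w'+f(z)+(1-Y)\,[\,z+1+\Lambda(z)\,].$$

*Proof.* Run any strategy for the probability problem on the same sequences of states, with its own independent randomization. Call the first $\tau_j$ purchases of brand $j$ *early* and the others *late*. Let $k_t$ count the early purchases still unmade at the start of occasion $t$.

Subtract $z$ from every payoff. Split the discount factor of each late purchase as

$$\delta^t=\delta^t(1-\delta^{k_t})+\delta^{t+k_t}.$$

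The strategy's value minus $z$ is then the sum of three parts.

*Early purchases.* Apply Lemma 2(c) to each brand, with $t_0=0$ and with $\omega_t$ indicating that its next purchase is early. This part is at most $f(z)$.

*Late purchases with weight $\delta^t(1-\delta^{k_t})$.* Enlarge the initial information to include every $\tau_j$ and every brand's states up to $\tau_j$. The conditional choice probabilities are unchanged. By the strong Markov property, brand $j$ still moves according to $P_j$ after its early purchases.

Apply Lemma 2(c) with $\omega_t=1-\delta^{k_t}$, starting at the occasion $t_0$ when $j$'s early purchases are complete. At that occasion $t_0\ge\tau_j$ and $k_{t_0}\le\sum_{i\ne j}\tau_i$. By independence, brand $j$ contributes at most $(1-Y)\,\mathbb E[\delta^{\tau_j}\phi_j(s_{j,\tau_j},z)]$. This part is at most $(1-Y)\Lambda(z)$.

*Late purchases with weight $\delta^{t+k_t}$.* This part vanishes if $\tau=\infty$. Otherwise, late purchase number $m=0,1,\dots$ has weight $\delta^{\tau+m}$.

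Given the enlarged initial information, the late purchases form a strategy for the probability problem started at $(s_{j,\tau_j})_j$. This strategy simulates the original one and skips the early purchases. Let $a_t$ be the conditional probability that purchase $t$ is early. Given that it is late, an eligible brand $j$ is chosen with probability $p_{jt}/(1-a_t)$.

By (2), this rescaling lowers the payoff by at most $-\log(1-a_t)$. Since $-(1-a)\log(1-a)\le a$, the total reduction is at most

$$\rho\,\mathbb E\sum_t\delta^ta_t\le\rho\,\mathbb E\sum_{t<\tau}\delta^t=1-Y.$$

This part is therefore at most $Y(\bar w'-z)+1-Y$. Add the three bounds and take the supremum over strategies. ∎

Let $U$ be $\rho$ times the expected discounted utility earned within the round, net of $u$ per purchase. Define

$$\nu(v)=\frac\alpha M\int_{[v-M,\,v]\cap[0,\zeta]}D(x)\,dx.$$

Then $\nu\le1$ and $\int\nu=M$. We set $D(\infty)=0$.

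**Lemma 5 (value of a round).** *For every measurable $h\ge0$,*

$$U\ge(1-M)\alpha f(u)-\alpha D(\zeta)-M-\Delta,\qquad \Delta=\int_0^{\zeta+M}\big(h\nu+e^{-1-h}\big)\,dv.$$

*Also, $\Lambda(z)\le(1-\alpha)f(z)+M+\alpha D(\zeta)$ for $z\ge u$.*

*Proof.* Let $C_j(v)$ count purchases of $j$ by time $v$ on the round's clock. Averaging over admission and entry gives

$$\nu(v)=\sum_j\mathbb E\big[\delta^{C_j(v)}\lambda_j;\ j\text{ considered at }v\big].$$

By Lemma 1, a purchase of $j$ has mean shock $b_j(\lambda_j/S)$. This is at least $b_j(p_j)-\log^+(1/S)$. To see this, use (2) and $\lambda_j=p_j$ if $p_j<1$, and use $b_j(1)=0$ if $p_j=1$. Thus each purchase has conditional mean net payoff at least $y_j-\log^+(1/S)$. We treat these two terms in turn.

First discount each payoff $y_j$ only for previous purchases of $j$ itself. By Lemma 3, their total value is $\alpha f(u)$ less the surplus remaining at the time limit. Since $\phi\le\lambda$, it is at least $\alpha f(u)-\alpha D(\zeta)$.

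By independence, purchases of the other brands multiply a payoff at clock time $v$ by

$$Y_{-j}(v)=\prod_{i\ne j}\mathbb E\delta^{C_i(v)},\qquad\text{where }\ Y_{-j}(0)=1,\quad 0\le-\frac{dY_{-j}}{dv}\le\nu(v).$$

Let $\psi_j(v)$ be the expected value of $j$'s payoffs after clock time $v$, discounted only for its own purchases. By Fubini's theorem, the additional discounting subtracts $\sum_j\int\psi_j\,(-dY_{-j})$. By Lemma 3 and the Markov property,

$$\psi_j(v)\le\alpha\,\mathbb E\phi_j(s_{j,0},u)+\mathbb E\big[\delta^{C_j(v)}\phi_j;\ j\text{ considered at }v\big].$$

These upper bounds are nonnegative and sum to at most $\alpha f(u)+\nu(v)\le\alpha f(u)+1$. So the amount subtracted is at most $M(\alpha f(u)+1)$.

The logarithmic terms cost

$$\int_0^{\zeta+M}\mathbb E\big[\delta^{\sum_jC_j(v)}\,S\log^+(1/S)\big]\,dv.$$

This is at most $\Delta$, because $S\log^+(1/S)\le hS+e^{-1-h}$ and $\mathbb E[\delta^{\sum_jC_j(v)}S]\le\nu(v)$. The bound on $U$ follows.

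For $\Lambda(z)$, brands that are not admitted contribute $(1-\alpha)f(z)$. For the others, use $\phi(s,z)\le\phi(s,u)\le\lambda(s)$. Drops occur at rate at most 1, so they contribute at most $\alpha\int_0^\zeta D=M$. Brands that reach the time limit contribute at most $\alpha D(\zeta)$. ∎

Define the *loss of the round* as $\ell=\bar w-[U+u(1-Y)]-Y\bar w'$. Lemmas 4 and 5 give

$$\ell\le f(z)-(1-M)\alpha f(u)+(1-Y)[z-u+1+\Lambda(z)]+\alpha D(\zeta)+M+\Delta.\tag{9}$$

## Appendix D. Proofs of the Theorem and the Corollary

By Lemma 2, $f(u)=\int_u^\infty N$, and $N$ falls continuously from $J$ to 0. Thus $\bar u$ exists, $\bar N>0$, and $L$ exists in a long round.

**Step 1: Long rounds.** The function $W$ is bounded and $W(0)=0$. By (8), $D(0)>0$. Hence $e^{-v}W(v)$ has a maximizer $\zeta\in(0,\infty)$, and

$$D(\zeta)=W(\zeta),\qquad W(v)\le e^{v-\zeta}W(\zeta).$$

Since $N\ge1$ on $[u,u+1]$, (8) gives $W(\zeta)\ge1-W(\zeta)$. Therefore $\alpha\le1$ and $M=\alpha D(\zeta)=1/2$.

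Take $h(v)=(\zeta-v)^+$. Entry delays can only reduce $h$, so

$$\int h\nu\le\alpha\int_0^\zeta(\zeta-v)\,dW(v)=\alpha\int_0^\zeta W\le\tfrac12.$$

Thus $\Delta\le\frac12+\frac3{2e}<1.06$. Use (9) with $z=L$, noting that $f(L)\le2$ and $\Lambda(L)\le3$. Since $1-Y\ge1-e^{-1/2}>0.39$,

$$\ell\le4.06+5(1-Y)\le16(1-Y).\tag{10}$$

**Step 2: Short rounds.** The continuous function $N-\bar Nf$ equals $-\bar N$ at $\bar u$ and tends to 0 at infinity. So the minimizer $u$ exists. Comparison with $\bar u$ gives $1\le f(u)\le2$. Also $0<M=N(u)\le\bar N<1$.

Minimality means that

$$N(z)\ge M+\bar N\,[f(z)-f(u)]\qquad\text{for all }z\ge\bar u.\tag{11}$$

For $z\ge u$, this implies $N(z)\ge M-\bar NM(z-u)$. By (8), $D\ge(M-W)^2/(2\bar NM)$. Integrating this differential inequality gives

$$M-W(v)\le\frac{2\bar NM}{2\bar N+v}.$$

Take

$$h(v)=\log\frac{\bar N}M+2\log\Big(1+\frac{(v-M)^+}{2\bar N}\Big).$$

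This function is nondecreasing, and entry delays are at most $M$. Hence

$$\int h\nu\le M\log\frac{\bar N}M+\int_0^\infty\frac{2\,[M-W(v)]}{2\bar N+v}\,dv\le M\log\frac{\bar N}M+2M.$$

Moreover, $\int e^{-1-h}=M(M+2\bar N)/(e\bar N)\le3M/e$. Use (9) with $z=u$ and $\Lambda(u)\le M$ to obtain

$$\ell\le2(1-Y)+6.11M+M\log(\bar N/M).\tag{12}$$

**Step 3: The next round pays for the logarithm.** If $M>1/4$, the last term of (12) is at most $M\log4<1.39M$. If $M\le1/4$, we claim that

$$M\log(\bar N/M)\le M'.\tag{13}$$

We need two facts. First, $n\le\rho+\delta Pn$, so $1-\delta^k+\delta^kn(s_k,z)$ is a bounded submartingale. Stopping at $\tau_j$ and summing over brands gives

$$N'(z)\ge N(z)-M\qquad\text{for all }z.\tag{14}$$

Second, the next round's total surplus at $u$ satisfies $f'(u)\le\Lambda(u)/(1-M)\le1/3$. If that round is short, then $f'(u')\ge1$ and $M'=N'(u')$. Therefore

$$(u-u')M'\ge2/3.\tag{15}$$

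There are three cases.

*The next round is long.* Then $M'=1/2>\bar N/e\ge M\log(\bar N/M)$.

*The next round is short and $u'\le\bar u$.* By (14), $M'\ge N'(\bar u)\ge\bar N-M\ge M\log(\bar N/M)$.

*The next round is short and $u'>\bar u$.* Let $q(z)$ be the right side of (11). Then $-dq/dz=\bar NN(z)\ge\bar Nq(z)$, with $q(u)=M$ and $q(\bar u)\le\bar N$. It follows that $u-\bar u\le\log(\bar N/M)/\bar N$. By (15),

$$M'\ge\frac{2\bar N}{3\log(\bar N/M)}\ge M\log(\bar N/M),$$

because $(\log x)^2\le4x/e^2\le2x/3$ for $x\ge1$. This proves (13).

When $M\le1/4$, we have $Y\ge3/4$. In every round, $M\le1.6(1-Y)$, since $M<1$ and $Y\le e^{-M}$. Combining these facts with (10), (12), and (13), every round satisfies

$$\ell\le16(1-Y)+3Y(1-Y').\tag{16}$$

**Step 4: The rounds exhaust the horizon.** Number the rounds $i=1,2,\dots$, and suppose that $\sum_iM_i<\infty$. Choose $k$ with $\sum_{i\ge k}M_i\le1/4$. All rounds from $k$ onward are short, and (15) implies $u_i\to-\infty$.

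Choose $z$ with $N_k(z)\ge1/2$. By (14), $N_i(z)\ge1/4$ for all $i\ge k$. Thus $M_i=N_i(u_i)\ge1/4$ for all large $i$, a contradiction.

Hence $\Pi_i=Y_1\cdots Y_{i-1}\to0$. Let $t_i$ be the number of purchases before round $i$. Then $\mathbb E\delta^{t_i}=\Pi_i$, so $t_i\uparrow\infty$ almost surely. The strategy therefore specifies a purchase at every occasion.

**Step 5: Adding the rounds.** The plan is deterministic, and each brand's runs depend only on its own states and randomization. Thus the actual state at the start of round $i$, reweighted by $\delta^{t_i}/\Pi_i$, has the product of the planning distributions as its law. It follows that

$$\sum_{i<k}\Pi_i\ell_i=w(s_0)-\rho\,\mathbb E\sum_{t<t_k}\delta^t(\text{utility at }t)-\mathbb E\big[\delta^{t_k}w(s_{t_k})\big].$$

By (6), $\sum_t\delta^t|w(s_t)|$ is integrable, so the last term tends to zero. By (16), $w(s_0)$ exceeds the strategy's value by at most

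$$16\sum_i(\Pi_i-\Pi_{i+1})+3\sum_i(\Pi_{i+1}-\Pi_{i+2})\le19.$$

Lemma 1 adds at most 1. Restoring the units gives a loss of at most $20\sigma$. ∎

**Proof of the Corollary.** By (2) and (3), $-\bar r-z\le f(z)\le Je^{\bar r-z}$. In a short round $1\le f(u)\le2$, so $u\in[-\bar r-2,\ \bar r+\log J]$.

Along consecutive rounds of size at most $1/4$, (15) lowers $u$ by at least $8/3$ each time. There are therefore only $O(1+\bar r+\log J)$ such rounds in a row. Every other round has $Y\le e^{-1/4}$. Thus $\Pi_i\le\eta$ after the stated number of rounds. ∎

## References

Banks, J. S. and R. K. Sundaram. 1994. Switching costs and the Gittins index. *Econometrica*, 62 (3), 687–694.

Brown, D. B. and J. E. Smith. 2020. Index policies and performance bounds for dynamic selection problems. *Management Science*, 66 (7), 3029–3050.

Cohen, S. N. and T. Treetanthiploet. 2022. Asymptotic randomised control with applications to bandits. arXiv:2010.07252.

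Dayanik, S., W. Powell, and K. Yamazaki. 2008. Index policies for discounted bandit problems with availability constraints. *Advances in Applied Probability*, 40 (2), 377–400.

Erdem, T. and M. P. Keane. 1996. Decision-making under uncertainty: capturing dynamic brand choice processes in turbulent consumer goods markets. *Marketing Science*, 15 (1), 1–20.

Gittins, J. and D. Jones. 1974. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, North-Holland, 241–266.

Guha, S. and K. Munagala. 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Guha, S., K. Munagala, and P. Shi. 2010. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58 (1), Article 3.

Hauser, J. R. and B. Wernerfelt. 1990. An evaluation cost model of consideration sets. *Journal of Consumer Research*, 16 (4), 393–408.

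Hotz, V. J. and R. A. Miller. 1993. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60 (3), 497–529.

Leighton, F. T., B. M. Maggs, and S. B. Rao. 1994. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14 (2), 167–186.

Lin, S., J. Zhang, and J. R. Hauser. 2015. Learning from experience, simply. *Marketing Science*, 34 (1), 1–19.

Niño-Mora, J. 2023. Markovian restless bandits and index policies: a review. *Mathematics*, 11, 1639.

Simon, H. A. 1955. A behavioral model of rational choice. *Quarterly Journal of Economics*, 69 (1), 99–118.

Tehrani, S. S. and A. T. Ching. 2017. A heuristic approach to explore: value of perfect information. Working paper, University of Toronto.

Varaiya, P., J. Walrand, and C. Buyukkoc. 1985. Extensions of the multiarmed bandit problem: the discounted case. *IEEE Transactions on Automatic Control*, 30 (5), 426–439.

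Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2 (4), 1024–1033.

Weber, R. R. and G. Weiss. 1990. On an index policy for restless bandits. *Journal of Applied Probability*, 27 (3), 637–648.

Whittle, P. 1988. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25, 287–298.
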